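# A Short Proof of the Sample Bound for Inferring Approximate Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Akutsu and Takasu on inferring approximate functional dependencies from a uniform sample of a relation. The proof deletes one random tuple and applies induction, and its only estimate keeps two terms of a binomial expansion. It shows that $1+\sqrt{n\ln(1/\delta)/\varepsilon}$ out of $n$ tuples refute a dependency of error at least $\varepsilon$ with probability at least $1-\delta$. The leading constant is optimal. The theorem for sets of dependencies follows by a union bound.

## 1 Introduction

The functional dependencies of a large relation can be guessed by drawing a sample and reporting every dependency that holds in it. Akutsu and Takasu [1] analyzed this method for a relation with $n$ tuples and $N$ attributes. Their main theorem (Theorem 3 of [1]) concerns a sample of

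$$O\left(\sqrt{\frac{N2^N\ln (N2^N/\delta)}{\varepsilon}\,n}\right)$$

tuples, drawn uniformly without replacement. With probability at least $1-\delta$, all the reported dependencies hold once at most $\varepsilon n$ tuples are removed from the relation. The difficulty lies in the bound $O(\sqrt{n\ln(1/\delta)/\varepsilon})$ for a single dependency.

Their proof first reduces to disjoint pairs of conflicting tuples. It must then control the dependence between the events that different pairs are sampled. We avoid both steps by following the number $d$ of tuples that must be removed to make the dependency hold. Deleting a random tuple lowers $d$ with probability at most $2d/n$. A one-line induction turns this fact into the bound

$$\Pr[\text{the dependency holds in a sample of size } m]\le\left(1-\frac{m(m-1)}{n(n-1)}\right)^{d}.$$

The complete proof of the main theorem consists of Lemma 1, Theorem 1 and Theorem 3 below, and it uses no cited result.

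Several related sample bounds are known. Kivinen and Mannila [10] studied the same error measure under the name $g_3$ and obtained $O(\sqrt n/\varepsilon)$ at constant confidence. Fischer et al. [6] used matchings of violated pairs to test monotonicity with $O(\sqrt{n/\varepsilon})$ samples. Chen, Fei and Patel [5] used fractional matchings to prove birthday lemmas for arbitrary distributions.

The closest work in method is that of Alon [2]. He combined successive random vertex deletions with a theorem of Hajnal [7] to bound the independence number of a random induced subgraph. Our Lemma 1 is an easy special case of Hajnal's theorem, which we prove directly. The factor $1-2/n$ in our induction plays the same role in Karger's analysis of random contraction [9]. The final union bound is that of [1]. Our contribution is the displayed inequality and its inductive proof, which we have not seen elsewhere.

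Section 2 recalls the model. Section 3 treats one dependency, and Section 4 proves the main theorem. Section 5 compares the proof with earlier ones, and Section 6 concludes. Theorems 2 and 4 are complements, on the leading constant and on the dependence on $N$, and the main theorem does not use them.

## 2 PAC Learning of Functional Dependencies

We use the model and the algorithms of [1]. A relation $T$ is a set of $n$ tuples over $N$ attributes. A functional dependency $F$ has the form $X\to A$, where $X$ is a set of attributes and $A$ is an attribute outside $X$. There are at most $K=N2^N$ dependencies. When $F$ is fixed, $L(t)$ and $R(t)$ are the values of a tuple $t$ on $X$ and on $A$.

**[Definition 1]** A pair of tuples $s,t$ *violates* $F$ if $L(s)=L(t)$ and $R(s)\ne R(t)$. We call $F$ *consistent* with a set $U$ if no pair in $U$ violates it. In that case $F$ is also consistent with every subset of $U$.

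**[Definition 2]** The *error* $\varepsilon(T,FS)$ of a set $FS$ of dependencies is the least value of $|V|/n$ over sets $V\subseteq T$ for which every member of $FS$ is consistent with $T-V$. We write $\varepsilon(T,F)$ when $FS=\{F\}$.

The sample $S$ is a uniformly random $m$-element subset of $T$. Algorithm A1 accepts a given dependency if it is consistent with $S$. Algorithm A2 outputs all the dependencies consistent with $S$. Neither algorithm can lose a dependency that is consistent with $T$.

Throughout, $0<\varepsilon\le1$ and $0<\delta<1$. If a required sample size exceeds $n$, we take $S=T$, and both algorithms are then exact.

## 3 The Number of Examples for Testing One Dependency

In this section $F$ is fixed.

### 3.1 Preliminaries

**[Definition 3]** Let $d(T)=|T|\,\varepsilon(T,F)$ be the least number of tuples whose removal from $T$ makes $F$ consistent. A tuple $t\in T$ is *critical* if $d(T-t)<d(T)$. Let $Q(m,T)$ be the probability that $F$ is consistent with a uniformly random $m$-element subset of $T$.

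**[Lemma 1]** Deleting a tuple lowers $d(T)$ by $0$ or $1$, and at most $2d(T)$ tuples are critical.

(Proof) Divide $T$ into groups by the value of $L$. Divide each group by the value of $R$ into classes of sizes $a_1\ge a_2\ge\cdots$, with $a_2=0$ if there is only one class. A subset is consistent exactly when it meets at most one class of each group. Hence $d(T)$ is the sum, over all groups, of $b=a_2+a_3+\cdots$. A deletion affects only the term of its own group, and lowers it by $0$ or $1$.

If $a_1>a_2$, a deletion from the first class leaves $b$ unchanged, so the group has at most $b$ critical tuples. If $a_1=a_2$, the whole group has only $a_1+b\le 2b$ tuples. Summing over the groups gives the claim. □

### 3.2 Upper Bound

**[Theorem 1]** Let $2\le m\le n$ and $p_n=\frac{m(m-1)}{n(n-1)}$. With the convention $0^0=1$, every relation $T$ of $n$ tuples satisfies

$$Q(m,T)\le(1-p_n)^{d(T)}.\tag{1}$$

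In particular, if $\varepsilon(T,F)\ge\varepsilon$ and $m\ge1+\sqrt{n\ln(1/\delta)/\varepsilon}$, then Algorithm A1 accepts $F$ with probability at most $\delta$.

(Proof) Fix $m$ and use induction on $n$. Put $d=d(T)$. If $d=0$, there is nothing to prove. If $d\ge1$ and $n=m$, then $S=T$ and $Q(m,T)=0$.

Let $d\ge1$ and $n>m$, and put $z=1-p_{n-1}\in[0,1]$. Choose $S$ by deleting a uniformly random tuple $t$ and then sampling $m$ tuples from $T-t$. By symmetry, $S$ is uniform.

By Lemma 1 and the induction hypothesis, $Q(m,T-t)$ is at most $z^{d-1}$ if $t$ is critical and at most $z^d$ otherwise. The first case has probability at most $2d/n$, and $z^{d-1}\ge z^d$. Therefore

$$Q(m,T)\;\le\; z^d+\frac{2d}{n}\,z^{d-1}(1-z)\;\le\;\left(z+\frac2n(1-z)\right)^{d}\;=\;(1-p_n)^d .$$

The second inequality holds because its left side consists of the first two terms of the binomial expansion of its right side. The equality holds because $p_n=(1-\frac2n)\,p_{n-1}$. This proves (1).

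For the last assertion, $p_n\ge(m-1)^2/n^2$ and $d\ge\varepsilon n$ give

$$Q(m,T)\le e^{-p_nd}\le e^{-\varepsilon(m-1)^2/n}\le\delta.\qquad\square$$

### 3.3 Lower Bound

The relations used for the lower bound in [1] show that the coefficient of $\sqrt n$ in Theorem 1 cannot be reduced.

**[Theorem 2]** Fix $\varepsilon<\frac12$ and $c>0$. For large $n$, let $T_n$ be a relation of $n$ tuples whose only violating pairs are $d=\lceil\varepsilon n\rceil$ disjoint pairs, so that $\varepsilon(T_n,F)\ge\varepsilon$. If $m/\sqrt n\to c$, then $Q(m,T_n)\to e^{-\varepsilon c^2}$. This limit exceeds $\delta$ whenever $c<\sqrt{\ln(1/\delta)/\varepsilon}$.

(Proof) Inclusion–exclusion gives $Q(m,T_n)=\sum_{r=0}^d(-1)^rB_r$, where

$$B_r=\binom dr\frac{m(m-1)\cdots(m-2r+1)}{n(n-1)\cdots(n-2r+1)}.$$

The partial sums are alternately upper and lower bounds on $Q(m,T_n)$ (the Bonferroni inequalities). For fixed $r$, we have $B_r\to(\varepsilon c^2)^r/r!$. Let first $n$ and then the length of the partial sum tend to infinity. □

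## 4 Inferring a Set of Approximate Dependencies

We now obtain the main theorem of [1], with an explicit constant.

**[Theorem 3]** Let $T$ be any relation of $n$ tuples, let $K=N2^N$, and suppose that

$$m\ge1+\sqrt{\frac{K\ln(K/\delta)}{\varepsilon}\,n}.$$

The output $FS$ of Algorithm A2 contains every dependency consistent with $T$, and $\varepsilon(T,FS)\le\varepsilon$ with probability at least $1-\delta$. Thus $O\big(\sqrt{N2^N\ln(N2^N/\delta)\,n/\varepsilon}\big)$ examples suffice.

(Proof) A dependency consistent with $T$ is consistent with $S$, so it belongs to $FS$.

Apply Theorem 1 with $\varepsilon/K$ and $\delta/K$. Each dependency of error greater than $\varepsilon/K$ belongs to $FS$ with probability at most $\delta/K$. Hence, with probability at least $1-\delta$, none of them does. In that case each $F\in FS$ is consistent with $T-V_F$ for some set $V_F$ of at most $\varepsilon n/K$ tuples. The union of these sets has at most $\varepsilon n$ tuples, and its removal makes every member of $FS$ consistent.

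The square root exceeds $1$, so rounding and the additive $1$ do not affect the order of the bound. □

Akutsu and Takasu remark that their bound is not optimal. The same induction improves it when combined with three standard devices: maximum matchings, agree sets [3], and a union bound over possible outputs [4].

**[Theorem 4]** The guarantees on $FS$ in Theorem 3 also hold if $m\ge1+\sqrt{2\,(2^N\ln2+\ln(1/\delta))\,n/\varepsilon}$.

(Proof) Fix a set $G$ of dependencies with $\varepsilon(T,G)>\varepsilon$. Let $\nu(U)$ be the largest number of disjoint pairs in $U$ that each violate some member of $G$. Then $\nu(U)=0$ exactly when all of $G$ is consistent with $U$. A deletion lowers $\nu(U)$ by $0$ or $1$, and only the $2\nu(U)$ tuples of a fixed largest family of pairs can lower it. The proof of (1) used no other property of $d$, so all of $G$ is consistent with $S$ with probability at most $(1-p_n)^{\nu(T)}$.

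Removing a largest family from $T$ leaves no violating pair, so $2\nu(T)>\varepsilon n$. Hence $G$ is output with probability at most $e^{-\varepsilon(m-1)^2/(2n)}\le\delta/2^{2^N}$.

The output is determined by which attribute sets occur as $\{A: s[A]=t[A]\}$ with $s,t\in S$. There are therefore at most $2^{2^N}$ possible outputs, and a union bound finishes the proof. □

## 5 Comparison with Earlier Proofs

The proof in [1] reaches the single-dependency bound through three lemmas. The first replaces $T$ by another relation whose violations are disjoint pairs, losing up to half of the error. The second bounds a conditional expectation, by an induction that ends in a rational inequality in three variables. The third converts that expectation into a probability and multiplies conditional probabilities. The resulting theorem assumes $\varepsilon<\frac14$.

The shortest alternative known to us is the usual matching argument of property testing (compare [6]), which we regard as folklore. It has three steps:

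1. Extract $k\ge d/2$ disjoint violating pairs.
2. Compute the probability of missing all of them when tuples are sampled independently.
3. Return to samples of fixed size, using monotonicity and a tail bound on the sample size.

The last two steps can be replaced by citing the negative association of sampling without replacement [8]. This gives $(1-p_n)^k$, but leaves the dependence between the pairs to that theorem.

The proof of Theorem 1 needs no auxiliary relation or matching, no second sampling model, and no tail or correlation inequality. It also proves more. Its exponent is $d$, whereas $k$ cannot exceed $d/2$ when every group consists of three mutually conflicting tuples.

Table 1 compares the resulting sample sizes with those tabulated in [1].

Table 1: Upper Bounds for Testing One Dependency (coefficients of $\sqrt n$)

| $\varepsilon$ | 0.1 | 0.01 | 0.01 | 0.00001 |
|---|---|---|---|---|
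| $\delta$ | 0.1 | 0.01 | 0.00001 | 0.00001 |
| Akutsu and Takasu [1] | 13.7 | 44.2 | 70.0 | 2146.0 |
| Theorem 1 | 4.8 | 21.5 | 33.9 | 1073.0 |

For $n=100{,}000$, $\varepsilon=0.01$ and $\delta=0.1$, Akutsu and Takasu report a theoretical bound of about 9900 examples and an experimental estimate of about 4700. Theorem 1 gives 4800.

## 6 Conclusion

The theorem of Akutsu and Takasu follows from a count of critical tuples, an induction on the size of the relation, and a union bound. The argument removes the restriction on $\varepsilon$ and gives the optimal leading constant for Algorithm A1. We have not determined the optimal dependence on $N$ for Algorithm A2.
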